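\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb}

\begin{document}
\title{Risk-Limiting Bayesian Audits for Elections\\ with Any Number of Candidates and Strata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vora showed that a Bayesian polling audit of a two-candidate election is risk-limiting once its prior on wrong outcomes is moved to the closest wrong tally. We give a risk-limiting Bayesian audit for any number of candidates, with invalid votes, under any voting rule. It may poll or compare ballots, and the sample may be stratified. In this generality there need not be a prior that serves every risk limit, so we change the loss instead. Our main theorem concerns the P\'olya urn posterior with one adverse pseudo-ballot per stratum. It says that the posterior expectation of a log-convex loss controls the loss at every true tally, under every stopping rule. In particular, an audit that stops when the posterior mean of $e^{-\lambda\cdot\mathrm{margin}}$ is at most $\alpha$ has risk limit $\alpha$. The audit uses only sample tallies and needs no calibration. In close contests its risk tends to $\alpha$, and its expected sample size is asymptotically the smallest possible.
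\end{abstract}

\section{Introduction}
\label{sec:intro}
A post-election audit examines random ballots until it either confirms the announced outcome or calls for a hand count. There are two standard ways to measure the evidence.
\begin{itemize}
\item A {\em risk-limiting audit (RLA)} \cite{RLA} bounds the probability of confirming a wrong outcome, whatever the true tally.
\item A {\em Bayesian audit} \cite{RS} stops when the posterior probability of a wrong outcome, called the {\em upset probability}, is small. This bounds an average over tallies, and the risk at a given tally can be much larger \cite{vora,glazer}.
\end{itemize}

The main theorem of Vora \cite[Theorem 2]{vora} joins the two for polling audits with two candidates and no invalid votes. If the prior puts all of its mass for wrong outcomes on the closest one, the Bayesian audit is an {\em RLA}. Huang, Rivest, Stark, Teague and Vukcevic \cite{huang} showed that other priors may be used after the threshold is calibrated, again for two candidates and no invalid votes. Both arguments rely on there being one wrong tally that is hardest to detect.

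With a third candidate, invalid votes or a second stratum, many different tallies give a tie. Good {\em RLA}s exist for such elections (see section \ref{sec:review}), but they either bet on the ballots in order or search over the wrong tallies. The extension to comparison audits and more complex elections was left open in \cite{vora}, and we know of no theorem for them in which a posterior expectation is itself the risk limit.

Is there such a theorem? Must the audit pay for each additional candidate or stratum? We answer these questions by viewing the upset probability as an expected loss, as in \cite{MR}, and replacing its zero-one loss by a log-convex upper bound.

\subsection{Our contributions}
\begin{enumerate}
\item We show that Vora's construction has no literal extension to all elections. With two strata, there may be no prior on wrong tallies that serves every risk limit (Proposition 1).

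\item Our main result is Theorem 2. Let $\ell$ be a log-convex loss, and stop when its posterior expectation is at most $\alpha$. Then
\[ \ell(x)\cdot Pr_x[\mbox{the audit confirms}]\le\alpha\quad\mbox{for every true tally }x. \]
Bayes' rule gives such a bound only on average over $x$. Our bound holds in finite samples drawn without replacement, and has no factor for the number of ballot types, strata or looks at the data.

\item We obtain a Bayesian {\em RLA} for every voting rule and every prior on the correct tallies (Corollaries 1 and 3).

\item We show that in a close contest the audit behaves as Wald's test against the hardest wrong tally, although it is tuned only to the margin. No {\em RLA} with the same sampling plan has an asymptotically smaller expected sample size, even one designed for the entire true tally (Theorem 3).
\end{enumerate}

\subsection{Organization}
Section \ref{sec:model} fixes notation, and section \ref{sec:review} reviews earlier audits and the ideas we borrow. The results are in section \ref{sec:theorems}. Section \ref{sec:computing} explains how to compute the audit, and section \ref{sec:conc} discusses its limits. The longer proofs are in the Appendix.

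\section{The Model}
\label{sec:model}
There are $N$ ballots, divided into $G\ge1$ strata of known sizes $N_1,\dots,N_G$. Each ballot has one of $C$ {\em types}. The type records the stratum and what the auditor learns from the ballot: the vote in a polling audit, or the discrepancy in a comparison audit. The true {\em tally} $x=(x_1,\dots,x_C)$ counts the ballots of each type. A tally is {\em correct} if it yields the announced outcome, and {\em wrong} otherwise.

A {\em sampling plan}, fixed in advance, says which stratum supplies each draw. (Corollary 2 removes this restriction.) Within a stratum, ballots are drawn uniformly without replacement. We write $S_n$ for the unordered set of the first $n$ ballots, and $n_g$ for the number of them in stratum $g$. The auditor may look at the sample at any times, and may go to a hand count at any time. A hand count examines $N$ ballots and finds the true outcome.

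Following Stark \cite{shangrla}, we describe outcomes by linear inequalities. A {\em margin} is a function
\[ M(x)=\sum_j a_jx_j-T,\qquad 0\le a_j\le1, \]
and $a_j$ is the {\em score} of type $j$. Margins $M_1,\dots,M_J$ are {\em sufficient} if $\min_iM_i(x)\le0$ for every wrong tally $x$.
\begin{itemize}
\item For a polling audit of a plurality contest there is one margin per loser. A vote for the winner scores $1$, a vote for that loser scores $0$, any other ballot scores $\frac12$, and $T=N/2$.
\item For a comparison audit, a ballot whose record overstates the winner's lead by $o\in\{-2,\dots,2\}$ scores $(2-o)/4$. Here $T$ is $N/2$ less a quarter of the reported lead.
\end{itemize}
Scoring rules, approval voting and supermajority contests have similar descriptions \cite{shangrla}.

\section{Defining the audit}
\label{sec:review}
\begin{enumerate}
\item {\em Risk-Limiting Audits} \cite{RLA}

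The {\em risk} at a wrong tally $x$ is the probability $Pr_x$ that the audit confirms the outcome. An $\alpha$-{\em RLA} has risk at most $\alpha$ at every wrong tally. We take $0<\alpha<1$.

\item {\em The two-candidate Bayesian RLA} \cite{vora}

Given a prior $f$ on correct tallies and a prior $f_0$ on wrong tallies, confirm when
\begin{equation}
\frac{\sum_y f(y)Pr_y[\mbox{observed types}]}{\sum_y f_0(y)Pr_y[\mbox{observed types}]}\ \ge\ \frac1\alpha .
\label{eqn:BF}
\end{equation}
For two candidates, Vora takes $f_0$ to be the point mass at the closest wrong tally. The audit is then an $\alpha$-{\em RLA} for every $\alpha$. (We quote the one-threshold form given in \cite{huang}. The version in \cite{vora} confirms at $(1-\alpha)/\alpha$ and has a second threshold for a hand count.)

\item {\em RLAs for other elections}

Betting audits such as RiLACS \cite{rilacs} and ALPHA \cite{alpha} test any margin. A recent betting method is asymptotically efficient at a planned sample size \cite{GE}. These statistics are not posterior expectations, and without replacement they generally depend on the order of the draws. The prior-posterior ratio of Waudby-Smith and Ramdas \cite{ppr} depends only on the sample tally, but it must exclude each wrong tally separately. Stratified audits \cite{suite,spertus} optimize over the ways an error could be divided among the strata.

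\item {\em P\'olya urn audits} \cite{RS}

Rivest and Shen generate the posterior with an urn. We use the following version. For each stratum $g$, put its $n_g$ sampled ballots and one {\em phantom} ballot in an urn. Then, $N_g-n_g$ times, draw from the urn and return the ballot together with a copy. The urns are independent. Let $X$ count the sampled ballots and their copies by type.

Copies of a phantom have no type, so they score zero in every margin. In a plurality contest they act as votes for every loser. The law of $X$ is the limit of the Dirichlet-multinomial posterior with pseudo-count one on the phantom and pseudo-counts tending to zero elsewhere. For a loss $\ell$, the {\em expected loss} is
\[ u_n(\ell)=E[\ell(X)\mid S_n]. \]
Note that $u_N(\ell)=\ell(x)$.

Adding one zero to a sample with Dirichlet weights is the idea of Gaffke's test \cite{gaffke}. Vlassis and Thomas \cite{VT} proved that test valid for independent observations at a fixed sample size; we do not use their theorem. Counting a phantom against the winner in every comparison is due to Ba\~nuelos and Stark \cite{zombies}.
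\end{enumerate}

\section{Relationships Among the Audits}
\label{sec:theorems}
\subsection{Changing the prior does not suffice}

{\em Proposition 1:} There are a two-stratum comparison audit and a prior $f$ such that, for every $f_0$, the audit (\ref{eqn:BF}) has risk greater than $\alpha$ for some $\alpha<0.1$.

{\em Proof:} See Appendix.

\subsection{An expression for the expected loss}
Call a loss {\em exponential} if $\ell(x)=\exp(c-\sum_jb_jx_j)$ with all $b_j\ge0$. Give a ballot of type $j$ the {\em weight} $e^{-b_j}\in(0,1]$. Let $h_m$ be the sum of all monomials of degree $m$ in its arguments, and define
\begin{equation}
U_N(z_1,\dots,z_n)=\frac{z_1\cdots z_n\;h_{N-n}(1,z_1,\dots,z_n)}{\binom Nn}.
\label{eqn:U}
\end{equation}
For $n=0$ this equals one. The following formula comes from a standard property of the urn.\\

{\em Theorem 1:} For an exponential loss,
\[ u_n(\ell)=e^c\prod_{g=1}^G U_{N_g}(\mbox{weights of the sampled ballots of stratum }g). \]

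{\em Proof:} Take one stratum and put $m=N-n$. Trace each copy back to one of the $n+1$ original ballots. The probability that these have $c_0,\dots,c_n$ copies, where $\sum c_i=m$, is
\[ \frac{m!}{\prod c_i!}\cdot\frac{\prod c_i!}{(n+1)\cdots(n+m)}=\binom Nn^{-1}. \]
The loss is then $e^c\prod_{i\ge1}z_i^{1+c_i}$. Sum over $(c_0,\dots,c_n)$, and use the independence of the urns.

\subsection{A General Bayesian {\em RLA}}
\subsubsection{Running the audit backwards}
Vora's ratio (\ref{eqn:BF}) is a supermartingale, at the closest wrong tally, as the sample grows. To check this one needs the law of the next ballot. A tie determines that law only when there are two types.

We let the sample shrink instead. Given $S_n$, the last ballot drawn is uniform among the sampled ballots of its stratum, whatever the true tally. Time reversal has been used to bound sample means and convex functionals \cite{serfling,BM,manole}. What we add is that the {\em reciprocal} of the expected loss is a supermartingale in this direction.\\

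{\em Lemma 1:} Let $1\le n\le N$ and $z\in(0,1]^n$, and let $z^{-i}$ be $z$ without its $i$th entry. Then
\[ \frac1n\sum_{i=1}^n\frac1{U_N(z^{-i})}\ \le\ \frac1{U_N(z)}. \]

{\em Proof:} See Appendix. The proof compares the mean and the mode of a sum of geometric variables, in the spirit of Darroch's theorem for Bernoulli sums \cite{darroch}.

\subsubsection{The Risk-Limiting Bayesian Audit}
{\em Definition 1:} A {\em log-convex loss} is a function $\ell=e^\psi$, where $\psi:\mathbb R^C\to\mathbb R$ is convex and nonincreasing in each coordinate.\\

The second condition says that turning a ballot into a phantom never lowers the loss. Like Vora, we let the auditor hedge among possible correct outcomes with an arbitrary prior $f$.\\

{\em Theorem 2:} Let $(\ell_y)$ be a finite family of log-convex losses, let $f$ be a probability distribution on the indices $y$, and put
\[ \tau_n=\sum_y\frac{f(y)}{u_n(\ell_y)}. \]
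For every true tally $x$ and every $\alpha$,
\[ Pr_x\Big[\tau_n\ge\frac1\alpha\mbox{ for some }n\le N\Big]\ \le\ \alpha\sum_y\frac{f(y)}{\ell_y(x)}. \]
In particular, if each $\ell_y$ is at least one on the wrong tallies, any audit that confirms only when $\tau_n\ge1/\alpha$ is an $\alpha$-{\em RLA}.

{\em Proof:} See Appendix.\\

{\em Corollary 1:} Let $M_1,\dots,M_J$ be sufficient and let $\lambda>0$. The audit that confirms when
\begin{equation}
E\big[e^{-\lambda\min_iM_i(X)}\mid S_n\big]\le\alpha
\label{eqn:audit}
\end{equation}
is an $\alpha$-{\em RLA}. When it confirms, the upset probability $Pr[\min_iM_i(X)\le0\mid S_n]$ is also at most $\alpha$.

{\em Proof:} The function $-\lambda\min_iM_i$ is a maximum of nonincreasing affine functions, so the loss is log-convex. The loss is at least one wherever $\min_iM_i\le0$. Apply Theorem 2 with this single loss for the first claim, and Markov's inequality for the second.\\

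The allocation among strata may also depend on the data, if the urns are refilled in each round.\\

{\em Corollary 2:} Before round $r$, use the data so far to choose the number of draws from each stratum, and a log-convex loss $\ell_r$ that is at least one on the wrong tallies. Let $k$ be the tally of the earlier rounds. Treat the unexamined ballots as a new election with loss $\ell_r(k+\cdot)$, and let $R_r$ be its expected loss at the end of the round. The audit that confirms when $R_1\cdots R_r\le\alpha$ is an $\alpha$-{\em RLA}.

{\em Proof:} See Appendix.

\subsection{The Bayesian {\em RLA} and the Wald Sequential Test}
Fix a margin $M$. Let $\bar a_g$ and $\hat\sigma_g^2$ be the mean and variance of the sampled scores in stratum $g$, and put
\[ \hat M=\sum_g\frac{(N_g+1)\,n_g\bar a_g}{n_g+1}-T,\qquad W_g=\frac{(N_g+1)(N_g-n_g)}{n_g+1},\qquad V=\sum_g\hat\sigma_g^2W_g . \]
Up to the effect of the phantoms, $\hat M$ is the usual estimate of the margin and $V$ is its estimated variance, with the finite population correction.\\

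{\em Lemma 2:} (a) For every sample, $\log u_n(e^{-\lambda M})\le-\lambda\hat M+\frac{\lambda^2}8\sum_gW_g$.

(b) Consider any sequence of elections and samples in which $G$ is fixed, every $n_g$ and $N_g-n_g$ tends to infinity, and $\lambda^2\sum_gW_g$ is bounded. Then
\[ \log u_n(e^{-\lambda M})=-\lambda\hat M+\tfrac12\lambda^2V+o(1). \]

{\em Proof:} See Appendix.\\

Part (a) gives a sample size bound for an arbitrary voting rule. For a correct tally $y$, let $D_y$ be the least value of $\max_j|x_j-y_j|$ over wrong tallies $x$.\\

{\em Corollary 3:} For any voting rule with at least one wrong tally, any prior $f$ on the correct tallies and any $\alpha$, there are explicit losses $\ell_y$ for which the audit of Theorem 2 is an $\alpha$-{\em RLA} with the following property. If $G=1$ and the true tally is within $D_y/2$ of $y$ in every coordinate, where $f(y)>0$, the expected sample size is
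\[ O\Big(\frac{N^2}{D_y^2}\log\frac{2C}{\alpha f(y)}\Big), \]
with an absolute implied constant.

{\em Proof:} See Appendix. (Here and in Theorem 3, the stopping rule is checked after every draw.)\\

Part (b) tells us how to choose $\lambda$. Write $L=\log(1/\alpha)$, let $D$ be the reported value of the margin, and take $\lambda=2L/D$. Without the $o(1)$ term, the condition $u_n\le\alpha$ rearranges to
\[ \frac{D\hat M-D^2/2}{V}\ \ge\ L. \]
The left side is the log likelihood ratio of mean $D$ to mean $0$ for a normal observation of variance $V$. This is Wald's test \cite{wald}, and the next theorem shows that the audit inherits its optimality.

Fix $\alpha$, the types, the number of strata, the scores, and rates $r_g>0$ with sum one. Consider a sequence of elections with $N\to\infty$ such that:
\begin{enumerate}
\item[(i)] each $x_j/N$ has a positive limit;
\item[(ii)] $n_g=r_gn+O(1)$ until some stratum is exhausted;
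\item[(iii)] $M_1,\dots,M_J$ are sufficient, every tally with $M_1\le0$ is wrong, and $\liminf M_i(x)/N>0$ for $i\ge2$;
\item[(iv)] $D=\epsilon N$, where $\epsilon\to0$ and $\epsilon^2N\to\infty$.
\end{enumerate}
Let $\omega_g=\lim N_g/N$, and let $\sigma_g^2$ be the limiting variance of the scores of $M_1$ in stratum $g$. Assume that $v=\sum_g\omega_g^2\sigma_g^2/r_g$ is positive.\\

{\em Theorem 3:} Let $n^*$ be the sample size of the audit (\ref{eqn:audit}) with $\lambda=2L/D$.
\begin{enumerate}
\item[(a)] If $M_1(x)/D\to1$, then $\epsilon^2E_x[n^*]\to2vL$.
\item[(b)] If $M_1(x)/D\to1$, the sample sizes $n'$ of any $\alpha$-{\em RLA}s with the same sampling plan satisfy $\liminf\epsilon^2E_x[n']\ge2vL$.
\item[(c)] If $M_1(x)\le0$ and $M_1(x)/D\to0$, the risk of the audit tends to $\alpha$.
\end{enumerate}

{\em Proof:} See Appendix.\\

The audits in (b) may use the order of the draws and may be designed for $x$. They include the two-candidate Bayesian {\em RLA} and the betting and stratified audits of section \ref{sec:review}. Our audit reaches the bound without being told the share of invalid votes, the variances, or how the margin is divided among the strata.

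\section{Computing the Bayesian {\em RLA}}
\label{sec:computing}
It is enough to compute $u_n(e^{-\lambda M_i})$ for each margin separately, and to confirm once each has been at most $\alpha$. At a wrong tally some $M_i(x)\le0$, and Theorem 2 applied to that one loss bounds the risk by $\alpha$.

By Theorem 1 each stratum computes one number per margin, and these are multiplied. Suppose the urn of a stratum holds $k_j$ ballots of weight $z_j$, counting the phantom. Set $h_0=1$ and $d_{j,0}=0$. Newton's identity, (\ref{eqn:newton}) in the Appendix, gives
\[ d_{j,r}=z_j(h_{r-1}+d_{j,r-1}),\qquad h_r=\frac1r\sum_jk_jd_{j,r}. \]
One evaluation therefore takes $O(CN)$ arithmetic operations, with no simulation and no search over wrong tallies.

The function $U_N$ increases in each weight. For an unstratified plurality contest, each pairwise test is therefore a look-up, as in \cite{vora}. The winner's count is compared with a value that depends on $n$ and on the number of sampled ballots for neither candidate.

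As a check, take $N=3$, two candidates, $T=1$, and one true vote for the announced winner. If that vote is drawn first, the winner's simulated total is uniform on $\{1,2,3\}$, so $u_1=(1+e^{-\lambda}+e^{-2\lambda})/3$. The draw has probability $1/3$. With $\alpha$ equal to this value of $u_1$, Theorem 2 is tight as $\lambda\to\infty$.

\section{Conclusions and Future Work}
\label{sec:conc}
A posterior expected loss can serve as a risk limit for any number of candidates and strata, under any stopping rule. In close contests this costs nothing asymptotically.

The result has three limits. First, it concerns log-convex losses and one particular urn; the unmodified upset probability is not a risk limit. Second, for two candidates and finite $N$ our stopping rule differs from Vora's, and the comparison in Theorem 3 is asymptotic. Third, Theorem 3 assumes that the variance does not vanish. In a comparison audit with almost no discrepancies the phantom is not negligible, and a betting audit can be cheaper. We have not run numerical comparisons. It would be useful to know which other urns satisfy Lemma 1.

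\section{Appendix}
We use four classical facts.
\begin{itemize}
\item {\em Ville's inequality} \cite{ville}. A nonnegative supermartingale that starts at $c$ reaches $1/\alpha$ with probability at most $\alpha c$.
\item A convolution of positive log-concave sequences is log-concave \cite{hoggar}.
\item {\em Hoeffding's bounds} \cite{hoeffding}. If $\xi$ has mean zero and lies in an interval of length $d$, then $Ee^{\lambda\xi}\le e^{\lambda^2d^2/8}$ for all real $\lambda$. The mean of $n$ draws without replacement from numbers in $[0,1]$ falls $\delta$ or more below its expectation with probability at most $e^{-2n\delta^2}$.
\item {\em The martingale central limit theorem} \cite{helland}. Suppose martingales start at zero, their increments tend to zero uniformly, and their summed conditional variances tend in probability to $\sigma^2$. Then their final values tend in law to $N(0,\sigma^2)$. If the sums up to each time $t$ tend to $\sigma^2t$, the paths tend to $\sigma$ times a Brownian motion.
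\end{itemize}

\noindent{\em Proof of Proposition 1:}
Take two strata of 100 ballots each and a reported lead of two votes. A type is a stratum together with an overstatement. Every wrong tally has a discrepancy, and a single two-vote overstatement in either stratum gives a tie, which is a wrong tally. Let $f$ be the point mass on the tally with no discrepancies.

After the first round, 90 and 95 ballots have been drawn from the two strata. After the second, 99 and 95 have been drawn. Let $q_r$ be the probability under $f_0$ of seeing no discrepancy through round $r$. On such a sample the ratio (\ref{eqn:BF}) is $1/q_r$.

A wrong tally shows no discrepancy in round one with probability at most $0.1$, and at most $0.05$ if it has a discrepancy in the second stratum. So $q_1\le0.1$.
\begin{itemize}
\item If $q_1<0.1$, take $q_1<\alpha<0.1$. With a single two-vote overstatement in the first stratum, the audit confirms with probability at least $0.1>\alpha$.
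\item If $q_1=0.1$, every tally in the support of $f_0$ has all its discrepancies in the first stratum, so $q_2\le0.01$. Take $\alpha=0.02$. With a single two-vote overstatement in the second stratum, the audit confirms with probability at least $0.05>\alpha$. \hfill$\square$
\end{itemize}

\noindent{\em Proof of Lemma 1:}
Put $z_0=1$, $m=N-n$ and $h_r=h_r(z_0,\dots,z_n)$, so that
\[ \sum_{r\ge0}h_r\zeta^r=\prod_{i=0}^n(1-z_i\zeta)^{-1}. \]
Omitting the variable $z_i$ replaces $h_{m+1}$ by $h_{m+1}-z_ih_m$. This is positive for each $i=0,\dots,n$, because at least one positive variable remains. Put $t=h_m/h_{m+1}$ and $q_i=tz_i$. The case $i=0$ shows that $t<1$, and so $0<q_i\le q_0=t<1$.

Since $\binom N{n-1}/\binom Nn=n/(m+1)$, equation (\ref{eqn:U}) gives, for $i\ge1$,
\[ \frac{U_N(z)}{U_N(z^{-i})}=\frac n{m+1}\cdot\frac{z_ih_m}{h_{m+1}-z_ih_m}=\frac n{m+1}\cdot\frac{q_i}{1-q_i}. \]
The lemma is therefore equivalent to
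\begin{equation}
\sum_{i=1}^n\frac{q_i}{1-q_i}\le m+1 .
\label{eqn:mode}
\end{equation}

Let $p_r=t^rh_r=h_r(q_0,\dots,q_n)$, with $p_r=0$ for $r<0$. This sequence is a convolution of geometric sequences, so it is log-concave. By the choice of $t$ we have $p_m=p_{m+1}$. Hence $p_r\le p_m$ for every $r$.

Let $s_k=\sum_{i=0}^nq_i^k$. The logarithmic derivative of the generating function gives Newton's identity
\begin{equation}
r\,p_r=\sum_{k\ge1}s_k\,p_{r-k}.
\label{eqn:newton}
\end{equation}
Subtract $t$ times the case $r=m$ from the case $r=m+1$:
\[ (m+1-tm)\,p_m=s_1p_m+\sum_{k\ge1}(s_{k+1}-ts_k)\,p_{m-k}. \]
Each coefficient $s_{k+1}-ts_k$ is at most zero, because $q_i\le t$. Replacing $p_{m-k}$ by $p_m$ can therefore only decrease the right side. The resulting series converges, since $t<1$. Dividing by $p_m$,
\[ m+1-tm\ \ge\ (1-t)\sum_{k\ge1}s_k\ =\ t+(1-t)\sum_{i=1}^n\frac{q_i}{1-q_i}. \]
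Subtract $t$ and divide by $1-t$ to obtain (\ref{eqn:mode}). \hfill$\square$\\

\noindent{\em Proof of Theorem 2:}
Fix the true tally $x$ and write $\ell_y=e^{\psi_y}$. Let $-b$ be a subgradient of $\psi_y$ at $x$. If $e_j$ is the $j$th unit vector, then
\[ \psi_y(x)\ge\psi_y(x+e_j)\ge\psi_y(x)-b_j, \]
so $b_j\ge0$. Thus
\[ \tilde\ell_y(x')=\ell_y(x)\,e^{-b\cdot(x'-x)} \]
is an exponential loss, with $\tilde\ell_y\le\ell_y$ everywhere and equality at $x$. Put $\tilde\tau_n=\sum_yf(y)/u_n(\tilde\ell_y)$. Then
\[ \tau_n\le\tilde\tau_n\qquad\mbox{and}\qquad\tilde\tau_N=\sum_y\frac{f(y)}{\ell_y(x)}. \]

Continue the sampling plan until all $N$ ballots are drawn, whether or not the audit has ended. Condition on $S_n,S_{n+1},\dots,S_N$, and let $g$ be the stratum of the $n$th draw. Then $S_{n-1}$ is $S_n$ without one ballot, chosen uniformly among its $n_g$ ballots from stratum $g$. Only the factor for stratum $g$ changes in Theorem 1, so Lemma 1 gives
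\[ E_x\Big[\frac1{u_{n-1}(\tilde\ell_y)}\ \Big|\ S_n,\dots,S_N\Big]\le\frac1{u_n(\tilde\ell_y)}. \]
Hence $\tilde\tau_N,\tilde\tau_{N-1},\dots,\tilde\tau_0$ is a nonnegative supermartingale, and its first term is a constant. By Ville's inequality,
\[ Pr_x\Big[\max_n\tau_n\ge\frac1\alpha\Big]\le Pr_x\Big[\max_n\tilde\tau_n\ge\frac1\alpha\Big]\le\alpha\,\tilde\tau_N . \]
This event contains the event that the audit confirms, whenever the auditor chooses to look. \hfill$\square$\\

\noindent{\em Proof of Corollary 2:}
For a single loss and a fixed $n$, the supermartingale above gives $E_x[1/u_n(\ell)]\le1/\ell(x)$. Given the earlier rounds, round $r$ is a sample of fixed size from an election with tally $x-k$, and $\ell_r(k+\cdot)$ is a log-convex loss. If $x$ is wrong, then
\[ E_x[1/R_r\mid\mbox{earlier rounds}]\le1/\ell_r(x)\le1 . \]
So $1/(R_1\cdots R_r)$ is a nonnegative supermartingale in $r$ that starts at one. Apply Ville's inequality. \hfill$\square$\\

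\noindent{\em Proof of Lemma 2:}
The urns are independent, so it suffices to treat one stratum. We drop the index $g$. Let $\mu_k$ and $\nu_k$ be the mean and variance of the scores in the urn when it holds $k$ ballots, for $n+1\le k\le N+1$. The phantom scores zero, so
\[ M(X)=(N+1)\mu_{N+1}-T,\qquad\hat M=(N+1)\mu_{n+1}-T. \]
If the copy that brings the urn to size $k$ has score $A_k$, then
\[ M(X)-\hat M=\sum_{k=n+2}^{N+1}\xi_k,\qquad\xi_k=\frac{N+1}k(A_k-\mu_{k-1}). \]
Given the past, $\xi_k$ has mean zero, lies in an interval of length $(N+1)/k$, and has variance $(N+1)^2\nu_{k-1}/k^2$. Comparison with an integral gives
\begin{equation}
\frac{(n+1)(N+1)}{(n+2)(N+2)}\,W\ \le\ \sum_{k=n+2}^{N+1}\frac{(N+1)^2}{k^2}\ \le\ W.
\label{eqn:W}
\end{equation}
Applying Hoeffding's first bound to each increment in turn proves (a).

For (b), it suffices to consider subsequences along which $\hat\sigma^2\to\sigma^2$ and $\lambda\sqrt W\to\beta$. The mean score and the mean squared score in the urn are martingales whose $k$th increments are at most $1/k$ in size. By Doob's inequality, $\max_k|\nu_k-\sigma^2|\to0$ in probability. Also
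\[ \max_k\xi_k^2/W=O\big(1/n+1/(N-n)\big)\to0. \]
By (\ref{eqn:W}) and the martingale central limit theorem, $(M(X)-\hat M)/\sqrt W$ tends in law to $N(0,\sigma^2)$. Part (a), with $2\lambda$ in place of $\lambda$, bounds the second moment of $e^{-\lambda(M(X)-\hat M)}$. Its expectation therefore tends to $e^{\beta^2\sigma^2/2}$, which is (b). \hfill$\square$\\

\noindent{\em Proof of Corollary 3:}
For each $y$ with $f(y)>0$, take the $2C$ margins
\[ x_j-(y_j-D_y)\qquad\mbox{and}\qquad\sum_{i\ne j}x_i-(N-y_j-D_y),\qquad j=1,\dots,C. \]
If all are positive at a tally $x$, then $\max_j|x_j-y_j|<D_y$. So they are sufficient. Put
\[ D=D_y/2,\qquad\Lambda=\log\frac{2C}{\alpha f(y)},\qquad\lambda=4\Lambda/D,\qquad\ell_y=e^{-\lambda\min_iM_i}. \]
By Theorem 2 the audit is an $\alpha$-{\em RLA}.

Now let $G=1$ and let $x$ be within $D$ of $y$ in every coordinate, so that every $M_i(x)\ge D$. Take
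\[ n\ge\max\{2\Lambda(N+1)^2/D^2,\ 4N/D\}. \]
Then $\lambda^2W/8\le\Lambda$. If every $\hat M_i\ge D/2$, Lemma 2(a) gives
\[ u_n(\ell_y)\le\sum_iu_n(e^{-\lambda M_i})\le2Ce^{-\Lambda}=\alpha f(y), \]
and the audit has stopped. For each margin,
\[ \hat M\ge N\bar a-T-N/(n+1)\ge N\bar a-T-D/4. \]
So the audit continues past $n$ only if some sample mean is at least $D/(4N)$ below its expectation. This has probability at most $\min\{1,\,2C\exp(-nD^2/(8N^2))\}$. Summing over $n$ gives the bound. \hfill$\square$\\

\noindent{\em Proof of Theorem 3:}
Write $u_n$ for the left side of (\ref{eqn:audit}) and $u_n^{(i)}=u_n(e^{-\lambda M_i})$, so that
\[ u_n^{(1)}\le u_n\le\sum_iu_n^{(i)}. \]
Let $\eta=\lim M_1(x)/D\in\{0,1\}$.

{\em The limit process.} In stratum $g$, let $Z_k$ be the sum of the first $k$ sampled scores of $M_1$, less its expectation. Then $N_gZ_k/(N_g-k)$ is a martingale. For $k=o(N)$ its increments are bounded and have conditional variance $\sigma_g^2+o(1)$.

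Take $n=\lfloor t/\epsilon^2\rfloor$, which is $o(N)$, with $t$ in a fixed interval $[t_0,t_1]\subset(0,\infty)$. We have
\[ \hat M_1-M_1(x)=\sum_gN_gZ_{n_g}/n_g+O(N/n), \]
where $Z_{n_g}$ refers to stratum $g$, and $N/n=o(D)$. The strata are sampled independently. The martingale central limit theorem gives, as processes on $[t_0,t_1]$,
\[ \hat M_1/D\ \Rightarrow\ \eta+\sqrt v\,B_t/t, \]
where $B$ is a standard Brownian motion.

The same argument, applied to the indicator of each type, shows that the sample shares converge in probability, uniformly on $[t_0,t_1]$. Hence $\frac12\lambda^2V\to2L^2v/t$ for $M_1$. For $i\ge2$ we get $\lambda\hat M_i\to\infty$, so $u_n^{(i)}\to0$ by Lemma 2(a). Lemma 2(b) holds along every sequence of samples, and so its error term is uniform here. Therefore
\[ -\log u_n-L\ \Rightarrow\ \frac{2L}t\,Y_t,\qquad Y_t=\sqrt v\,B_t+(\eta-\tfrac12)t-vL . \]
Let $\rho=\inf\{t:Y_t>0\}$. The paths that are positive somewhere on $[t_0,t_1]$ form an open set. Letting $t_0\downarrow0$, we obtain
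\begin{equation}
\liminf Pr_x[\mbox{the audit confirms within }t_1/\epsilon^2\mbox{ draws}]\ \ge\ Pr[\rho<t_1].
\label{eqn:liminf}
\end{equation}

{\em Part (c).} A Brownian motion with variance $v$ and drift $-\frac12$ rises above $vL$ with probability $e^{-L}=\alpha$. Let $t_1\to\infty$ in (\ref{eqn:liminf}), and use Corollary 1 for the upper bound.

{\em The upper bound in (a).} For $\eta=1$ the drift is $\frac12$, so $E\rho=2vL$. We need a tail bound for $n^*$. By (i) and (ii) there is a $c>0$ such that $n_g\ge cn$ for all large $n\le N$. Choose $K$ so that $\lambda^2\sum_gW_g/8\le L/4$ whenever $n\ge K/\epsilon^2$ and $N$ is large.

Suppose that at such an $n$ no sample mean, for any margin and stratum, is more than $\epsilon/16$ below its expectation. For large $N$ we then have $\hat M_i\ge M_i(x)-D/8$ for all $i$, and so $\hat M_1\ge3D/4$. Lemma 2(a) gives $u_n^{(1)}\le\alpha^{5/4}$ and $u_n^{(i)}=o(1)$ for $i\ge2$, so the audit has stopped. By Hoeffding's second bound,
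\[ Pr_x[n^*>n]\le JG\,e^{-cn\epsilon^2/128}\qquad(n\ge K/\epsilon^2). \]
This gives an integrable upper bound for $Pr_x[\epsilon^2n^*>t]$ that does not depend on $N$. Fatou's lemma and (\ref{eqn:liminf}) yield
\[ \limsup\epsilon^2E_x[n^*]\le\int_0^\infty Pr[\rho\ge t]\,dt=2vL. \]

{\em Part (b), and the lower bound in (a).} For a type $j$ in stratum $g$, let $\pi_j$ be its limiting share of that stratum. Let $\bar\mu_g$ be the limiting mean score of $M_1$ there, and put
\[ \kappa_j=\frac{\omega_g^2\,\pi_j(a_j-\bar\mu_g)}{r_gv}. \]
The $\kappa_j$ sum to zero in each stratum, and $\sum_ja_j\kappa_j=1$. Since $D\to\infty$ and $D=o(N)$, there is a tally $x'$ with the same stratum sizes such that $x'_j=x_j-D\kappa_j+o(D)$ and $M_1(x')\le0$. By (iii) it is wrong.

Fix $K>0$ and put $n_K=\lfloor K/\epsilon^2\rfloor=o(N)$. Consider a draw from stratum $g$ after any history of at most $n_K$ draws. Its type is $j$ with probability $\pi_j+o(1)$ under $x$, and this exceeds the probability under $x'$ by $\epsilon(\kappa_j/\omega_g+o(1))$. The Kullback--Leibler divergence for this draw is therefore
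\[ \frac{\epsilon^2}2\Big(\sum_{j\ \mathrm{in}\ g}\frac{\kappa_j^2}{\omega_g^2\pi_j}+o(1)\Big)=\frac{\epsilon^2}2\Big(\frac{\omega_g^2\sigma_g^2}{r_g^2v^2}+o(1)\Big), \]
uniformly in the history. By (ii), the sum over the first $n\le n_K$ draws is $n\epsilon^2/(2v)+o(1)$. By the chain rule, the divergence between the two laws of the audit up to draw $\min(n',n_K)$ is at most $\epsilon^2E_x[n']/(2v)+o(1)$.

Let $p$ be the probability under $x$ that the audit confirms by draw $n_K$. Under $x'$ this probability is at most $\alpha$. Divergence does not increase when we pass to a single event, so
\[ \frac{\epsilon^2E_x[n']}{2v}+o(1)\ \ge\ pL+p\log p+(1-p)\log(1-p). \]
We may restrict to a subsequence on which $\epsilon^2E_x[n']$ is bounded, say by $K_0$. A hand count examines $N>n_K$ ballots, so Markov's inequality gives $p\ge1-K_0/K$. Letting $N\to\infty$ and then $K\to\infty$ proves (b). Our audit is an $\alpha$-{\em RLA}, so (b) also gives the lower bound in (a). \hfill$\square$

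\end{document}
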